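\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hgt}{\operatorname{ht}}

\title{On closed-form transforms for reflected autoregressive processes and linear pantograph equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The waiting-time transforms of reflected autoregressive processes are mostly known as infinite series of products or of iterated integrals. We ask when such a series has a closed form, in the wide sense that it satisfies an algebraic differential equation. Consider $W_{n+1}=[V_nW_n+Y_n]^+$, where $Y_n$ is independent of $V_n$, takes both signs and has a rational transform. If $V_n$ is uniform on $(\alpha,\beta)$ with $0<\beta\le1$, a closed form exists if and only if $\alpha\le0$ and $\beta=1$. We obtain a similar classification for multipliers $V_n\le1$, not identically $1$, with finitely many atoms and a piecewise polynomial density, provided that the transform of $Y_n$ has no negative zero. An example shows that this proviso cannot be dropped.

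The results rest on a general dichotomy. Suppose that a formal power series solves a linear differential equation with polynomial coefficients and rescaled arguments $a_1s,\ldots,a_Ks$, and that no ratio of two of the $a_k$ is a root of unity. Then the series is D-finite or hypertranscendental. For power series, this extends the $q$-difference theorem of Adamczewski, Dreyfus and Hardouin to equations with derivatives and with any number of complex scalings, contracting or not.
\end{abstract}

\noindent\textbf{Keywords}: Waiting time; Reflected autoregressive process; Pantograph equation; Hypertranscendence; D-finite series

\section{Introduction}

This paper concerns the stochastic recursion
\begin{equation}
W_{n+1}=[V_nW_n+Y_n]^+,\qquad n=0,1,\ldots,\label{rec}
\end{equation}
where $x^+=\max(x,0)$, $x^-=\min(x,0)$, and the pairs $(V_n,Y_n)$ are independent and identically distributed. In queueing terms, $W_n$ is a waiting time and $Y_n$ is a service time minus an interarrival time. Dimitriou and Fiems \cite{DF} analysed, among others, the following three instances. The first is
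\begin{equation}
W_{n+1}=[(U_n-c)W_n+(1-c)B_n-J_n]^+,\qquad U_n\sim U(0,1),\quad c\in(0,1),\label{recU}
\end{equation}
where the interarrival time $c(W_n+B_n)+J_n$ depends on the system time. The second is the mixed-autoregressive case of \eqref{rec}, in which
\begin{equation}
V_n=\begin{cases}a\in(0,1)&\text{with probability }p_1,\\ V_n^{(1)}\in[0,1)&\text{with probability }p_2,\\ V_n^{(2)}<0&\text{with probability }1-p_1-p_2.\end{cases}\label{recM}
\end{equation}
The third is the threshold recursion
\begin{equation}
W_{n+1}=\begin{cases}[V_n^{(1)}W_n+B_n-A_n^{(1)}]^+,&B_n\le T_n,\\ [V_n^{(2)}W_n+T_n-A_n^{(2)}]^+,&B_n>T_n.\end{cases}\label{recT}
\end{equation}

The solutions in \cite{DF} are of two kinds. For $V_n\sim U(0,1)$, the transform follows from a linear differential equation. For \eqref{recU} and \eqref{recM}, it is an infinite series of multiple integrals of growing dimension. Our goal is to decide whether results of the second kind can be improved to results of the first kind, or to any other closed form.

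A power series $f$ is \emph{D-finite} if it satisfies a nontrivial linear differential equation with polynomial coefficients. It is \emph{D-algebraic} if $\Phi(s,f,f',\ldots,f^{(k)})=0$ for some nonzero polynomial $\Phi$, and \emph{hypertranscendental} otherwise. The D-algebraic functions include the elementary, Bessel, hypergeometric and elliptic functions. They are closed under algebraic operations, composition, inversion and integration \cite{Rubel}. Hypertranscendence therefore excludes every finite formula built in this way.

The recursion \eqref{rec} with a constant multiplier was solved in \cite{BMR}. Negative and uniform multipliers were treated in \cite{BLMP}, multipliers in $(-\infty,1]$ in \cite{Huang}, and linear dependence on the system time in \cite{BM}. In \cite{ABR}, the authors solved functional equations with several commuting contractions. These works construct solutions; our question is whether simpler ones exist.

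For the equation $\sum_kP_k(s)f(q^ks)=0$, with polynomials $P_k$ not all zero and $q$ not a root of unity, the answer is known. After partial results such as \cite{Ishizaki,HS}, Adamczewski, Dreyfus and Hardouin \cite[Theorem 1.2]{ADH} showed that every power series solution is rational or hypertranscendental. This is the closest work to ours; see \cite{dSHR} for elliptic coefficients. Its proof uses the Galois theory of a single difference operator, and it covers a constant multiplier. A random multiplier brings in multiplicatively independent scalings, and a density brings in derivatives. One then obtains \emph{pantograph equations}, for which we know of no earlier general theorem of this type.

Our contribution is as follows.
\begin{itemize}
\item Consider a linear pantograph equation with polynomial coefficients in which no ratio of two scalings is a root of unity. Every power series solution is D-finite or hypertranscendental (Corollary \ref{pant}). The scalings may have any moduli. More generally, the dichotomy holds when the coefficients of the series obey a linear recurrence with exponential-polynomial coefficients whose leading coefficient is eventually nonzero (Theorem \ref{main}).
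\item In \eqref{recU}, the waiting-time transform is hypertranscendental for every $c\in(0,1)$ and every increment $Y_n$ with a rational transform and $P(Y_n>0)>0$. For $c=0$ it is D-finite (Theorem \ref{unif}). Thus the series in \cite[Section 5.3]{DF}, for an initially empty system, has no closed form in any nontrivial case.
\item Let $V_n\le1$, not identically $1$, have finitely many atoms and a piecewise polynomial density. Let $Y_n$ be independent of $V_n$, with $P(Y_n>0)>0$ and a rational transform without negative zeros. Then a closed form exists exactly when the law of $V_n$ on $(0,1)$ is given by a single polynomial density (Corollary \ref{class}). This applies to \eqref{recM}, and a variant applies to \eqref{recT}. Section \ref{example} shows that the condition on zeros cannot be dropped.
\end{itemize}
The queueing results hold in steady state, and also at a geometric epoch when $W_0=0$.

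The proof of Theorem \ref{main} is arithmetic and uses no difference Galois theory. Three of its ingredients come from earlier work. Lemma \ref{size} is the P\'olya--Popken bound on denominators (see \cite[Chapter 8]{Mahler} and \cite{KR}), which we reprove because we need arbitrary complex coefficients. Lemma \ref{height} uses a simple version of the heights of Moriwaki \cite{Moriwaki}. The idea of multiplying a sequence by a large box of exponential monomials comes from the work of Corvaja and Zannier \cite{CZ} on quotients of linear recurrences.

\section{A dichotomy for recurrences with exponential coefficients}

An \emph{exponential polynomial} is a finite sum $u(n)=\sum_kP_k(n)a_k^n$, with distinct bases $a_k\in\C\setminus\{0\}$ and nonzero polynomials $P_k$. We use two classical facts about a nonempty sum of this form:
\begin{itemize}
\item it cannot vanish at $\sum_k(1+\deg P_k)$ consecutive integers;
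\item if no ratio of two bases is a root of unity, it has finitely many zeros in $\mathbb{N}$ (the Skolem--Mahler--Lech theorem \cite{Lech}).
\end{itemize}
Recall also that a series is D-finite if and only if its coefficients eventually satisfy a nontrivial linear recurrence with polynomial coefficients.

\begin{theorem}\label{main}
Let $u_0,\ldots,u_p$ be exponential polynomials with $u_p(n)\ne0$ for all large $n$. Suppose that the complex numbers $c_n$ satisfy
\begin{equation}
\sum_{j=0}^{p}u_j(n)\,c_{n+j}=0\label{R}
\end{equation}
for all large $n$. Then the formal series $f(s)=\sum_{n\ge0}c_ns^n$ is D-finite or hypertranscendental.
\end{theorem}

\begin{corollary}\label{pant}
Let $a_1,\ldots,a_K\in\C\setminus\{0\}$, with $a_k/a_l$ not a root of unity for $k\ne l$. Let $\mathcal{L}_1,\ldots,\mathcal{L}_K$ be linear differential operators with polynomial coefficients, not all zero. If $f\in\C[[s]]$ and $\sum_k\mathcal{L}_k[f(a_ks)]$ is D-finite (for instance zero), then $f$ is D-finite or hypertranscendental.
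\end{corollary}

\begin{proof}
The ring of these operators has no zero divisors. After applying an operator that annihilates the sum, we may therefore assume that the sum is zero. For $n\ge i$, the coefficient of $s^n$ in $s^i(d/ds)^l[f(as)]$ is $a^nc_{n+l-i}$ times a polynomial in $n$ of degree exactly $l$. Hence we obtain a nontrivial recurrence \eqref{R} with bases among the $a_k$. Its leading coefficient has finitely many zeros by the Skolem--Mahler--Lech theorem.
\end{proof}

Some condition on roots of unity is needed: $f(s)=1/\cos s$ solves $f(s)-f(-s)=0$ and is D-algebraic, but it is not D-finite.

To prove Theorem \ref{main}, we estimate in two ways the dimension of a space spanned by sequences $a^nn^ic_{n+j}$. If $f$ is D-algebraic but not D-finite, the arithmetic of its coefficients makes these sequences almost independent. The recurrence \eqref{R}, however, gives many relations among them. Below, $C$ denotes constants that depend only on the sequence and the recurrence.

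\subsection{Two arithmetic lemmas}

Let $x=(x_1,\ldots,x_m)$ be a finite list of complex numbers. For $\xi\in\Z[x]$, define the \emph{size} $\|\xi\|$ as the least value of $\sum_\nu|k_\nu|2^{|\nu|}$ over all representations $\xi=\sum_\nu k_\nu x^\nu$ with $k_\nu\in\Z$. The size is subadditive and submultiplicative, and it is at least $1$ for $\xi\ne0$. It does not increase when the list is enlarged.

\begin{lemma}\label{size}
If $f=\sum c_ns^n$ is D-algebraic, then $(c_n)$ has the following property.
\begin{itemize}
\item[\rm(S)] There are a list $x$ and nonzero numbers $E_n$, $n\ge2$, such that $E_n,E_nc_0,\ldots,E_nc_n$ lie in $\Z[x]$ and have size at most $\exp(Cn\log^2n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\vartheta=s\,d/ds$, and write $\Phi[f]=\Phi(s,f,\vartheta f,\ldots,\vartheta^kf)$ for a polynomial $\Phi(s,X_0,\ldots,X_k)$. Choose $\Phi\ne0$ with $\Phi[f]=0$ and with least total degree in the $X_j$. Put $\Phi_j=\partial\Phi/\partial X_j$. By minimality, the series $\Phi_j[f]$ are not all zero. So for some $v\ge0$ we have $\Phi_j[f]=b_js^v+O(s^{v+1})$, with the $b_j$ not all zero.

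Take $q>v$ so large that $P(z)=\sum_jb_j(z+q)^j$ has no positive integer zero. Write $f=f_q+s^qg$, where $f_q=\sum_{n\le q}c_ns^n$ and $g=\sum_{n\ge1}g_ns^n$. Taylor's formula gives, for some polynomial $\Psi$,
\[
0=\Phi[f_q]+s^q\sum_j\Phi_j[f_q]\,(\vartheta+q)^jg+s^{2q}\Psi[g].
\]
Here $\Phi_j[f_q]=b_js^v+O(s^{v+1})$. The last two terms are divisible by $s^{q+v+1}$, and hence so is the first. Dividing by $s^{q+v}$ yields $P(\vartheta)g=sF[g]$ for a polynomial $F$.

Let $x$ consist of $c_0,\ldots,c_q$ and the coefficients of $P$ and $F$. Then $P(n)g_n$ is a sum of terms $\kappa\,g_{n_1}\cdots g_{n_t}$, with $t\ge0$ and $n_1+\cdots+n_t\le n-1$. The sizes of the factors $\kappa\in\Z[x]$ add up to at most $(2n)^C$. Put
\[
E_n=\prod_{j=1}^nP(j)^{\lfloor n/j\rfloor},\qquad \bar E_n=\prod_{j=1}^n\|P(j)\|^{\lfloor n/j\rfloor}.
\]
For each such term, $\lfloor n/j\rfloor\ge\sum_i\lfloor n_i/j\rfloor+1_{\{j=n\}}$. Thus $E_n/(P(n)E_{n_1}\cdots E_{n_t})$ is a product of nonnegative powers of the $P(j)$. By induction, $E_ng_n\in\Z[x]$ and $\|E_ng_n\|\le(2n)^{Cn}\bar E_n$. The same bound follows for $E_ng_i$ with $i\le n$. Finally, $\log\bar E_n\le\sum_{j\le n}(n/j)\,C\log(2j)=O(n\log^2n)$.
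\end{proof}

For $\bk\in\Z^d$, write $\gamma^{\bk}=\gamma_1^{k_1}\cdots\gamma_d^{k_d}$ and $|\bk|=\max_i|k_i|$.

\begin{lemma}\label{height}
Let $\gamma_1,\ldots,\gamma_d$ be multiplicatively independent members of a list $x$. There is a constant $C_x$ such that $\gamma^{\bk}=\xi/\eta$, with nonzero $\xi,\eta\in\Z[x]$, implies $|\bk|\le C_x\log(\|\xi\|\,\|\eta\|)$.
\end{lemma}

\begin{proof}
Write $\Q(x)=\Q(t)(\theta)$, where $t=(t_i)$ is a possibly empty transcendence basis and $\theta$ has degree $g$ over $\Q(t)$. For nonzero $P\in\Z[t,X]$, let $\mathrm{m}(P)$ be the mean of $\log|P|$ over the torus $|t_i|=2$, $|X|=1$. It is additive on products. By Jensen's formula, $\mathrm{m}(P)\ge0$ and $\mathrm{m}(P)\ge(\log2)\deg_{t_i}P$. The coefficients of $P$ are bounded in terms of $\mathrm{m}(P)$ and the degrees \cite{Mahler62}. So only finitely many $P$ have $\deg_XP\le g$ and $\mathrm{m}(P)$ below a given bound.

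For nonzero $\xi\in\Q(x)$, let $\xi_1,\ldots,\xi_g$ be its images under the embeddings over $\Q(t)$. Choose $A_\xi\in\Z[t]$ so that $P_\xi=A_\xi\prod_j(X-\xi_j)$ is primitive over $\Z[t]$. Define
\[
\hgt(\xi)=\mathrm{m}(P_\xi)=\mathrm{m}(A_\xi)+\operatorname*{mean}_{|t_i|=2}\ \sum_{j=1}^g\log^+|\xi_j(t)|.
\]
The second equality is again Jensen's formula. For almost every $t$, the numbers $\xi_j(t)$ are obtained by replacing $\theta$ with the roots of its minimal polynomial evaluated at $t$.

For every prime element $\pi$ of $\Z[t]$, Gauss's lemma gives $|A_\xi|_\pi\prod_j\max(1,|\xi_j|_\pi)=1$. Hence $A_{\xi\eta}$ divides $A_\xi A_\eta$, and $A_{\xi^k}=\pm A_\xi^k$ for $k\ge1$. Also, $P_{1/\xi}$ is the reciprocal polynomial of $\pm P_\xi$. Therefore
\[
\hgt(\xi\eta)\le\hgt(\xi)+\hgt(\eta),\qquad \hgt(\xi^k)=|k|\hgt(\xi)\quad(k\in\Z),
\]
and every set of bounded height is finite.

A nonzero $\xi\in\Z[x]$ is an integer polynomial in $x$ of degree $\delta\le\log_2\|\xi\|$, whose coefficients have absolute sum at most $\|\xi\|$. Then $A_\xi$ divides $\prod_iA_{x_i}^\delta$ (we may assume that all $x_i\neq0$), and
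\[
\hgt(\xi)\le g\log\|\xi\|+\delta\sum_i\hgt(x_i)=O(\log\|\xi\|).
\]

The map $\bk\mapsto\hgt(\gamma^{\bk})$ extends to a seminorm on $\mathbb{R}^d$. If it vanished on a line, it would be bounded on the infinitely many lattice points within distance $\sqrt d$ of that line, which is impossible. So it is a norm, and $|\bk|=O(\hgt(\gamma^{\bk}))$. Since $\hgt(\gamma^{\bk})\le\hgt(\xi)+\hgt(\eta)$, the lemma follows.
\end{proof}

\subsection{The case of multiplicatively independent bases}

Let $\gamma_1,\ldots,\gamma_d$ be multiplicatively independent, and let $\mathcal{E}=\C[n,\gamma_1^{\pm n},\ldots,\gamma_d^{\pm n}]$. The functions $n,\gamma_1^n,\ldots,\gamma_d^n$ are algebraically independent. So $\mathcal{E}$ is an integral domain, and the shift $n\mapsto n+1$ is an automorphism of its fraction field $\mathcal{F}$. Every nonzero element of $\mathcal{E}$ has finitely many zeros in $\mathbb{N}$.

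\begin{proposition}\label{free}
If $(c_n)$ has property {\rm(S)} and eventually satisfies a nontrivial linear recurrence with coefficients in $\mathcal{E}$, then $\sum c_ns^n$ is D-finite.
\end{proposition}

Write the recurrence as \eqref{R} with $u_0u_p\ne0$ in $\mathcal{E}$. We may assume $d\ge1$ and $p\ge1$, since otherwise the claim is immediate. After multiplying by a monomial, the $u_j$ are polynomials in $n,\gamma_1^n,\ldots,\gamma_d^n$. Let $D\ge p$ bound their degree in each variable. Fix $n_0\ge1$ such that \eqref{R} holds and $u_0(n)u_p(n)\ne0$ for $n\ge n_0$. Add the $\gamma_i$ to the list $x$.

For a large integer $M$, consider the family of $M^{d+2}$ sequences
\begin{equation}
y_{\bk,i,j}(n)=(\gamma^{\bk})^n\,n^i\,c_{n+j}\quad(n\ge n_0),\qquad \bk\in\{0,\ldots,M-1\}^d,\quad 0\le i,j<M.\label{fam}
\end{equation}
We first show that their linear relations can be read off from any sufficiently long window.

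\begin{lemma}\label{zero}
There is an integer $\ell\le CM^{d+1}$ such that a linear combination $y$ of the sequences \eqref{fam} that vanishes at $\ell$ consecutive integers $\ge n_0$ vanishes for all $n\ge n_0$.
\end{lemma}

\begin{proof}
Let $\bc(n)=(c_n,\ldots,c_{n+p-1})^\top$. Then $\bc(n+1)=A(n)\bc(n)$, where the companion matrix $A(n)$ is defined and invertible for $n\ge n_0$. Running this relation forwards or backwards gives row vectors $\bb_l\in\mathcal{F}^p$, $l\in\Z$, with
\[
y(n+l)=\bb_l(n)\bc(n),\qquad \bb_{l+1}(n)=\bb_l(n+1)A(n).
\]
The first identity holds whenever $n\ge n_0$ and $n+l\ge n_0$, and no denominator vanishes at such points.

Let $\sigma\le p$ be the least nonnegative index such that $\bb_\sigma$ lies in the $\mathcal{F}$-span of $\bb_0,\ldots,\bb_{\sigma-1}$. If $\sigma=0$, then $y=0$, so let $\sigma\ge1$. The map $\bb(n)\mapsto\bb(n+1)A(n)$ is a semilinear bijection of $\mathcal{F}^p$. It sends this span into itself, and hence onto itself. So the span contains $\bb_l$ for every $l\in\Z$, and all minors of order $\sigma+1$ formed from these rows vanish identically.

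Take a nonzero minor of order $\sigma$ of $\bb_0,\ldots,\bb_{\sigma-1}$, and multiply it by $\prod_{0\le j<M+p}u_p(n+j)^\sigma$. The result is a nonzero polynomial of degree $O(M)$ in $n,\gamma_1^n,\ldots,\gamma_d^n$. Among any $CM^{d+1}$ consecutive integers $\ge n_0$, there is therefore some $n^*$ at which the minor is nonzero. Every $\bb_l(n^*)$ with $n^*+l\ge n_0$ is then a linear combination of $\bb_0(n^*),\ldots,\bb_{\sigma-1}(n^*)$. Thus $y(n^*)=\cdots=y(n^*+\sigma-1)=0$ implies $y=0$.
\end{proof}

For a subfamily $\mathcal{B}$ of \eqref{fam}, let $\bk(\mathcal{B})\in\Z^d$ be the sum of the indices $\bk$ of its members. The next lemma is the key step.

\begin{lemma}\label{bases}
Let $M$ be large. If two subfamilies $\mathcal{B},\mathcal{B}'$ of \eqref{fam} are bases of the same space, of dimension $\rho$, then
\[
|\bk(\mathcal{B})-\bk(\mathcal{B}')|\le C\rho\log^2M.
\]
\end{lemma}

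\begin{proof}
For a set $R$ of $\rho$ integers $\ge n_0$, put $\Delta(R)=\det(y(n))_{n\in R,\,y\in\mathcal{B}}$. Define $\Delta'(R)$ likewise from $\mathcal{B}'$. The two functions differ by a nonzero constant factor, the determinant of the change of basis.

Let $N=M^{d+2}$. By Lemma \ref{zero}, there are sets $R_0\subset[n_0,n_0+\ell)$ and $R_1\subset[N,N+\ell)$ at which these determinants are nonzero. Then
\begin{equation}
\Delta(R_1)\Delta'(R_0)=\Delta'(R_1)\Delta(R_0)\ne0.\label{cross}
\end{equation}

In $\Delta(R_1)$ and $\Delta'(R_1)$, extract the factor $(\gamma^{\bk})^N$ from each column. Next, multiply every entry of the four determinants by $E_{2N}$. Each entry now has the form $(\gamma^{\bk})^{z}n^iE_{2N}c_{n+j}$, with $0\le z<n_0+\ell$ and $n+j\le2N$. By (S), its size is at most
\[
2^{dM(n_0+\ell)}(2N)^M\exp(CN\log^2N)=\exp(O(N\log^2M)).
\]
Since $\rho\le N$, each determinant has size at most $\exp(O(\rho N\log^2M))$. Hence \eqref{cross} expresses $\gamma^{N(\bk(\mathcal{B})-\bk(\mathcal{B}'))}$ as a ratio of two nonzero elements of $\Z[x]$ of size $\exp(O(\rho N\log^2M))$. Apply Lemma \ref{height} and divide by $N$.
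\end{proof}

\begin{proof}[Proof of Proposition \ref{free}]
Suppose that the series is not D-finite, and let $M$ be a large power of $2$. For a box $Q\subset\{0,\ldots,M-1\}^d$, let $\rho(Q)$ be the dimension of the span of the sequences \eqref{fam} with $\bk\in Q$. Translating $Q$ multiplies all these sequences by the same exponential, so $\rho(Q)$ depends only on the side lengths. The sequences $n^ic_{n+j}$ are linearly independent, so $\rho(Q)\ge M^2$ for nonempty $Q$. Let $Q_M$ denote the whole cube.

\emph{Lower bound.} Take a box with one side of even length $2t$, say $0\le k_1<2t$. Let $\rho_l$ be the dimension belonging to $l$ consecutive layers in this direction, with $\rho_0=0$. The increment $\rho_{l+1}-\rho_l$ is what one layer adds to the span of the $l$ layers before it. It is therefore nonincreasing in $l$.

Build a basis $\mathcal{B}$ greedily in order of increasing $k_1$, and a basis $\mathcal{B}'$ in order of decreasing $k_1$. The numbers of their members with $k_1\ge l$ are $\rho_{2t}-\rho_l$ and $\rho_{2t-l}$, respectively. With $\Lambda=C\log^2M$, Lemma \ref{bases} gives
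\[
\sum_{l=1}^{2t-1}(\rho_l+\rho_{2t-l}-\rho_{2t})\le\Lambda\rho_{2t}.
\]
The summand is concave in $l$ and vanishes at $l=0$ and $l=2t$. So the sum is at least $t(2\rho_t-\rho_{2t})$, and
\[
\rho_{2t}\ge\frac{2\rho_t}{1+\Lambda/t}.
\]
Let $t_0$ be the least power of $2$ with $t_0\ge\Lambda$. Start from a cube of side $t_0$ and double each side until it reaches $M$. Since $\prod_{j\ge0}(1+2^{-j})\le e^2$, we obtain
\begin{equation}
\rho(Q_M)\ge e^{-2d}\Big(\frac{M}{t_0}\Big)^dM^2\ge\frac{M^{d+2}}{C\log^{2d}M}.\label{low}
\end{equation}

\emph{Upper bound.} Replace $n$ by $n+j$ in \eqref{R} and multiply by $(\gamma^{\bk})^nn^i$, where $0\le i,j,k_1,\ldots,k_d<M-D$. This gives $(M-D)^{d+2}$ linear relations among the sequences \eqref{fam}. These relations are linearly independent. Indeed, if $j$ is the largest shift in a nontrivial combination of them, then the coefficient of $c_{n+j+p}$ is $u_p(n+j)$ times a nonzero element of $\mathcal{E}$. Hence
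\[
\rho(Q_M)\le M^{d+2}-(M-D)^{d+2}\le CM^{d+1},
\]
which contradicts \eqref{low} for large $M$.
\end{proof}

\subsection{The general case}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f$ be D-algebraic, so that (S) holds. The bases of the $u_j$ generate a finitely generated group $\Gamma$. Choose $w\ge1$ such that $\{a^w:a\in\Gamma\}$ is torsion-free, and define $\mathcal{E}$ from a basis of this group. Then $n\mapsto u_j(wn+l)$ belongs to $\mathcal{E}$ for every integer $l$.

Fix $0\le l<w$. For large $n$, the recurrence expresses each of the $p+1$ terms $c_{w(n+j)+l}$, $0\le j\le p$, through the $p$ terms $c_{wn+l},\ldots,c_{wn+l+p-1}$, with coefficients in $\mathcal{F}$. So $(c_{wn+l})_n$ eventually satisfies a nontrivial recurrence over $\mathcal{E}$. It also inherits (S). By Proposition \ref{free}, $f_l(s)=\sum_nc_{wn+l}s^n$ is D-finite. Hence so is $f(s)=\sum_{l<w}s^lf_l(s^w)$.
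\end{proof}

\begin{remark}
If the $u_j$ contain no powers of $n$, the same proof works with $i=0$ in \eqref{fam}. For a series that is not rational, the two bounds become $M^{d+1}/(C\log^{2d}M)$ and $CM^d$. Thus ``D-finite'' can be replaced by ``rational'' in that case. For powers of a single base, this recovers the $q$-difference case of \cite[Theorem 1.2]{ADH} for power series.
\end{remark}

\section{Autoregressive queues with rational inputs}

We return to \eqref{rec} and make the following assumptions.
\begin{itemize}
\item[(A1)] Each customer has one of finitely many types, and type $i$ has probability $q_i>0$. Given the type, $V$ and $Y$ are independent, and $\phi_i(s)=E(e^{-sY}\mid\text{type }i)$, $\operatorname{Re}(s)=0$, is rational.
\item[(A2)] $V\le1$ and $P(V=1)<1$. On $(0,1]$, the law $\nu_i$ of $V$ for type $i$ consists of finitely many atoms and a density. On each interval of a finite partition, the density is a linear combination, possibly zero, of powers $v^{\omega-1}$ with $\omega>0$. On $(-\infty,0]$ the law is arbitrary.
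\end{itemize}
A point $b\in(0,1)$ is a \emph{breakpoint} of type $i$ if it is an atom of $\nu_i$ or if the formula for the density changes at $b$. Integrating piece by piece gives
\begin{equation}
m_i(n):=\int_{(0,1]}v^n\nu_i(dv)=\sum_br_{ib}(n)\,b^n,\qquad r_{ib}(n)=\nu_i(\{b\})+\sum_\omega\frac{\kappa_{ib\omega}\,b^\omega}{n+\omega}.\label{mom}
\end{equation}
Here $b$ runs over $1$ and the breakpoints, and $\kappa_{ib\omega}$ is the downward jump at $b$ of the coefficient of $v^{\omega-1}$. For $b<1$, the rational function $r_{ib}$ is nonzero exactly when $b$ is a breakpoint of type $i$.

\subsection{Transient and stationary analysis}

We treat both regimes together. Fix $r\in(0,1]$, and let $W\ge0$, independent of $(V,Y)$ and of the type, satisfy
\begin{equation}
P(W\in\cdot)=(1-r)\delta_0+rP([VW+Y]^+\in\cdot).\label{fix}
\end{equation}
Put $Z(s)=E(e^{-sW})$. For $r=1$, this is the transform of a stationary law. For $r<1$, it equals $(1-r)\sum_nr^nE(e^{-sW_n}\mid W_0=0)$.

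We first check that $Z$ is analytic at $0$. Let $X_0=0$ and $X_{n+1}=V_n^+X_n+Y_n^+$. Choose $b\in(0,1)$ with $P(V\le b)>0$. Then choose $\theta>0$ with $E(e^{\theta Y^+})<\infty$ and $\eta:=E(e^{\theta Y^+};V>b)<1$. By Jensen's inequality,
\[
E(e^{\theta X_{n+1}})\le\eta E(e^{\theta X_n})+E(e^{\theta Y^+})\,\big(E(e^{\theta X_n})\big)^b,
\]
so $E(e^{\theta X_n})$ is bounded. Moreover, $W_n\le X_n+W_0\prod_{j<n}V_j^+$, and the product tends to $0$ almost surely. The Feller chain $(W_n)$ is therefore tight and has a stationary law. Every solution of \eqref{fix} satisfies $E(e^{\theta W})<\infty$. We write $Z(s)=\sum c_ns^n$ near $0$.

Next we derive the usual functional equation (cf.\ \cite{BLMP,DF,Huang}). Let $\mathcal{R}_i$ be the finite-dimensional space of rational functions that are bounded at infinity and whose poles, with multiplicity, are among those of $\phi_i$. For type $i$, the law of $Y$ has a possible atom at $0$ and an exponential-polynomial density on each half-line. Consequently, for this type:
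\begin{itemize}
\item for $w\le0$, the function $E(e^{-s[w+Y]^+})$ lies in $\mathcal{R}_i$;
\item for $w\ge0$, the function $E(e^{-s[w+Y]^+})-e^{-sw}\phi_i(s)=1-E(e^{-s[w+Y]^-})$ lies in $\mathcal{R}_i$.
\end{itemize}
Use the first statement when $V\le0$ and the second when $V>0$, and average over $w=VW$. With $h_i=rq_i\phi_i$, this gives
\begin{equation}
Z(s)=\sum_ih_i(s)\int_{(0,1]}Z(vs)\,\nu_i(dv)+L(s),\qquad L\in\sum_i\mathcal{R}_i.\label{FE}
\end{equation}
The equation holds on the imaginary axis, and hence near $0$.

\begin{theorem}\label{dich}
Under {\rm(A1)} and {\rm(A2)}, $Z$ is D-finite or hypertranscendental. If there is no breakpoint, it is D-finite.
\end{theorem}

\begin{proof}
Let $G(s)=\sum_jG_js^j$ be the least common denominator of the $h_i$, with $G_0=1$, and write $Gh_i=\sum_jN_{ij}s^j$. Since $GL$ is a polynomial, \eqref{FE} gives, for large $n$,
\[
\sum_j\Big(G_j-\sum_iN_{ij}\,m_i(n-j)\Big)c_{n-j}=0.
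\]
The coefficient of $c_n$ is $1-rE(V^n;V>0)>0$. By \eqref{mom}, clearing denominators in $n$ yields a recurrence covered by Theorem \ref{main}. If there is no breakpoint, its coefficients are polynomials.
\end{proof}

\subsection{Singularities along a ray}\label{ray}

To prove hypertranscendence, it now suffices to exclude D-finiteness. As is customary for $q$-difference equations, we do this by propagating singularities outwards.

Suppose that $Z$ is D-finite, and fix an open ray from the origin. Let $\Omega$ be a thin open sector that has this ray as one side and contains no singular point of the differential equation. Then $Z$ continues analytically to $\Omega$. We call a function on $\Omega$ \emph{regular} (or \emph{meromorphic}) at a point of the ray if it extends analytically (or meromorphically) to a disc around that point. Thus $Z$ is regular at all but finitely many points of the ray.

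Put $Z_{ib}(s)=\sum_nr_{ib}(n)c_ns^n$. If $r_{ib}=P_1/P_2$ with polynomials $P_1,P_2$, then $P_2(\vartheta)Z_{ib}=P_1(\vartheta)Z$. A nonzero operator $P(\vartheta)$ has no singular point in $\C\setminus\{0\}$. Hence:
\begin{itemize}
\item $Z_{ib}$ continues to $\Omega$ and is regular wherever $Z$ is;
\item if $r_{ib}\ne0$, then $Z$ is regular wherever $Z_{ib}$ is.
\end{itemize}
Since $\Omega$ is invariant under positive scalings, \eqref{FE} continues to
\begin{equation}
Z(s)=\sum_{i,b}h_i(s)Z_{ib}(bs)+L(s),\qquad s\in\Omega.\label{FE2}
\end{equation}

\section{The uniform case with dependence on system time}

\begin{theorem}\label{unif}
Let $V\sim U(\alpha,\beta)$, with $\alpha<\beta$ and $0<\beta\le1$, be independent of $Y$. Suppose that $Y$ has a rational transform $\phi$ and that $P(Y>0)>0$. If $\alpha\ge0$, suppose also that $P(Y<0)>0$. Then, for every $r\in(0,1]$, $Z$ is D-finite if $\alpha\le0$ and $\beta=1$, and is hypertranscendental otherwise.
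\end{theorem}

The recursion \eqref{recU} is the case $\alpha=-c$, $\beta=1-c$, $Y=(1-c)B-J$. The variables $B$ and $J$ may be dependent, as in \cite[Section 5.3]{DF}.

\begin{proof}
If $\alpha\le0$ and $\beta=1$, there is no breakpoint and Theorem \ref{dich} applies. Otherwise let $a\in(0,1)$ be the smallest breakpoint: $a=\alpha$ if $\alpha>0$, and $a=\beta$ if $\alpha\le0$. Assume that $Z$ is D-finite. By Theorem \ref{dich}, it suffices to reach a contradiction. With $I(s)=\int_0^sZ(u)\,du$, equation \eqref{FE} reads
\begin{equation}
sI'(s)=\frac{r\phi(s)}{\beta-\alpha}\big[I(\beta s)-I(\alpha^+s)\big]+sL(s).\label{FEU}
\end{equation}

\emph{Step 1: $I$ is meromorphic in $\C$.} Suppose not, and consider the largest disc around $0$ in which $I$ is meromorphic. Some boundary point admits no meromorphic continuation. Apply Section \ref{ray} to the ray through that point. The points of the ray at which $I$ is not meromorphic form a finite nonempty set. Let $\zeta$ be the farthest one from the origin. At $s=\zeta/a$, the function $I'(s)$ is meromorphic, and so is $I(\beta s)$ when $\beta>a$. Solving \eqref{FEU} for $I(as)$ shows that $I$ is meromorphic at $\zeta$, a contradiction.

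\emph{Step 2: $I$ is rational.} The poles of $I$ are singular points of the differential equation for $Z$, so there are finitely many. Subtract their principal parts to obtain an entire function $H$, and let $H^*(R)=\max_{|s|\le R}|H(s)|$. Since $\phi$ and $L$ are bounded at infinity, \eqref{FEU} gives $|H'(s)|\le C(1+H^*(R)/R)$ for large $R=|s|$. By Gronwall's inequality, $H^*$ grows at most polynomially. By Liouville's theorem, $H$ is a polynomial.

\emph{Step 3: the density at zero.} Now $Z=I'$ is rational, so $W$ has an exponential-polynomial density on $(0,\infty)$. Its value at $0+$ is the coefficient of $1/s$ in the expansion of $Z$ at infinity. This coefficient vanishes for the derivative of a rational function. Hence $P(0<W\le\varepsilon)=o(\varepsilon)$.

On the other hand, let $f_Y$ be the density of $Y$ away from $0$. By \eqref{fix} and Fatou's lemma,
\[
\liminf_{\varepsilon\downarrow0}\frac{P(0<W\le\varepsilon)}{\varepsilon}\ge rE\big(f_Y(-VW);\,VW\ne0\big).
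\]
We have $P(W>0)>0$, because $P(Y>0)>0$. Given $W>0$, the variable $-VW$ has a density. It charges $(0,\infty)$ if $\alpha<0$, and it always charges $(-\infty,0)$. Finally, $f_Y$ is analytic on each open half-line, so it is positive almost everywhere on each half-line that $Y$ charges. The right-hand side is therefore positive, which is the required contradiction.
\end{proof}

\section{Mixed-autoregressive and threshold-type cases}

For more general multipliers, a zero of the input transform can cancel a singularity. The following criterion rules this out.

\begin{theorem}\label{crit}
Assume {\rm(A1)}, {\rm(A2)} and $P(Y>0)>0$. Suppose that there is a breakpoint, and that the smallest one belongs to a single type, say type $1$. Suppose also that $1/h_1$ and all $h_i/h_1$ have no pole on $(-\infty,0)$. Then $Z$ is hypertranscendental.
\end{theorem}

\begin{proof}
Assume that $Z$ is D-finite, and apply Section \ref{ray} to the negative real axis. For some type, $Y$ has a nonzero exponential-polynomial density on $(0,\infty)$, so its exponential moments of large order are infinite. By \eqref{fix}, $\theta^*=\sup\{\theta:E(e^{\theta W})<\infty\}$ is finite. The series $Z(-s)$ has nonnegative coefficients and radius of convergence $\theta^*$. By Pringsheim's theorem, $Z$ is not regular at $-\theta^*$.

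Let $\zeta<0$ be the leftmost point at which $Z$ is not regular, and let $a$ be the smallest breakpoint. By \eqref{FE2},
\[
Z_{1a}(as)=\frac{Z(s)-L(s)}{h_1(s)}-\sum_i\sum_{b>a}\frac{h_i(s)}{h_1(s)}\,Z_{ib}(bs).
\]
Since $L\in\sum_i\mathcal{R}_i$, the function $L/h_1$ has no negative pole. At $s=\zeta/a$, the points $s$ and $bs$, $b>a$, lie strictly to the left of $\zeta$. So the right-hand side is regular there, and $Z_{1a}$ is regular at $\zeta$. As $r_{1a}\ne0$, so is $Z$, a contradiction. Theorem \ref{dich} completes the proof.
\end{proof}

\subsection{An independent multiplier}

With a single type, Theorems \ref{dich} and \ref{crit} give a classification.

\begin{corollary}\label{class}
Let $V$ satisfy {\rm(A2)} and be independent of $Y$. Suppose that $P(Y>0)>0$, and that the transform of $Y$ is rational with no zero on $(-\infty,0)$. Then, for every $r\in(0,1]$, $Z$ is D-algebraic if and only if $V$ has no breakpoint in $(0,1)$.
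\end{corollary}

For example, let $Y=B-A$, where $B$ is a sum of independent exponential variables and $A\ge0$ is independent of $B$ with a rational transform. Then $\phi(s)=\phi_B(s)\phi_A(-s)$ has no negative zero. Consider \eqref{recM} with $V^{(1)}\sim U(0,1)$. The transform is D-finite for $p_1=0$ and hypertranscendental for every $p_1>0$. If the atom is placed at $a=1$, as in \cite{Huang}, and $p_1<1$, the transform is D-finite again. For these inputs, the passage to $a<1$ in \cite[Section 6.1]{DF} is exactly what removes the closed form.

\subsection{Threshold-type dependence}

In \eqref{recT}, let $B\sim\exp(\mu)$, $T\sim\exp(\tau)$ and $A^{(i)}\sim\exp(\lambda_i)$, and let the multipliers satisfy (A2). Take all these variables independent. The two types are $\{B\le T\}$ and $\{B>T\}$, and
\[
h_1(s)=\frac{r\mu\lambda_1}{(\mu+\tau+s)(\lambda_1-s)},\qquad h_2(s)=\frac{r\tau\lambda_2}{(\mu+\tau+s)(\lambda_2-s)}.
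\]
The pole condition of Theorem \ref{crit} holds for either numbering of the types. Hence $Z$ is hypertranscendental whenever there is a breakpoint and the smallest one belongs to only one of $V^{(1)}$ and $V^{(2)}$. It is D-finite when neither has a breakpoint.

\subsection{An example with a rational transform}\label{example}

We now show that the condition on zeros in Corollary \ref{class} cannot be dropped, and that Theorem \ref{unif} does not extend from constant to linear densities.

Fix $a\in(0,1)$ and $\lambda>0$, and put $\pi_0=1/(1+2\lambda)$. Let $V$ have density $2v/a^2$ on $(0,a)$, so that $a$ is a breakpoint. Let $Y=B-A$, where $V,B,A$ are independent, $A\sim\exp(\lambda)$, and
\[
\phi_B(s)=\frac{1+as}{1+s}\cdot\frac{1+\lambda\pi_0s}{1+s}\cdot\frac{1}{1+\pi_0as}.
\]
For $u\in(0,1)$, the function $(1+us)/(1+s)$ is the transform of a mixture of $0$ and an exponential variable; it is the innovation law of Gaver and Lewis \cite{GL}. Thus $B$ is of phase type. We claim that the stationary transform is
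\begin{equation}
Z(s)=\pi_0+\lambda\pi_0\,\frac{2+s}{(1+s)^2}.\label{rat}
\end{equation}

Let $W$ have an atom $\pi_0$ at $0$ and density $\lambda\pi_0(1+x)e^{-x}$ on $(0,\infty)$, so that its transform is \eqref{rat}. Direct integration gives
\[
E(e^{-sVW})=\frac{1+\pi_0as}{1+as},\qquad S(s):=E(e^{-s(VW+B)})=\frac{1+\lambda\pi_0s}{(1+s)^2},\qquad S(\lambda)=\pi_0.
\]
The transform of $[VW+B-A]^+$ is $(\lambda S(s)-sS(\lambda))/(\lambda-s)$, which equals \eqref{rat}. The stationary law is unique because $0\le V\le a<1$, so the claim follows.

\section{Conclusion}

Under (A1) and (A2), the waiting-time transform satisfies either a linear differential equation with polynomial coefficients or no algebraic differential equation at all. We determined which case occurs for uniform multipliers (Theorem \ref{unif}), and for independent multipliers when the input transform has no negative zero (Corollary \ref{class}). In the hypertranscendental cases, the infinite series of \cite{DF} cannot be replaced by any D-algebraic formula.

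These results concern the transform as a function of $s$. They do not exclude formulas involving the gamma function or infinite $q$-products, which need not be D-algebraic, and they say nothing about single values such as $P(W=0)$. We leave open the corresponding question for the distribution function of $W$, for inputs whose transforms are not rational, and for beta multipliers whose second parameter is not an integer.

\begin{thebibliography}{99}

\bibitem{ADH} B.~Adamczewski, T.~Dreyfus, and C.~Hardouin. Hypertranscendence and linear difference equations. \emph{J. Amer. Math. Soc.}, 34:475--503, 2021.

\bibitem{ABR} I.~Adan, O.~Boxma, and J.~Resing. Functional equations with multiple recursive terms. \emph{Queueing Syst.}, 102:7--23, 2022.

\bibitem{BLMP} O.~Boxma, A.~L\"opker, M.~Mandjes, and Z.~Palmowski. A multiplicative version of the Lindley recursion. \emph{Queueing Syst.}, 98:225--245, 2021.

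\bibitem{BM} O.~Boxma and M.~Mandjes. Queueing and risk models with dependencies. \emph{Queueing Syst.}, 102:69--86, 2022.

\bibitem{BMR} O.~Boxma, M.~Mandjes, and J.~Reed. On a class of reflected AR(1) processes. \emph{J. Appl. Probab.}, 53:818--832, 2016.

\bibitem{CZ} P.~Corvaja and U.~Zannier. Finiteness of integral values for the ratio of two linear recurrences. \emph{Invent. Math.}, 149:431--451, 2002.

\bibitem{dSHR} E.~de Shalit, C.~Hardouin, and J.~Roques. Hypertranscendence and $q$-difference equations over elliptic function fields. arXiv:2409.10092, 2024.

\bibitem{DF} I.~Dimitriou and D.~Fiems. Some reflected autoregressive processes with dependencies. arXiv:2310.00404, 2023. Section numbers refer to the version of October 2023.

\bibitem{GL} D.~P. Gaver and P.~A.~W. Lewis. First-order autoregressive gamma sequences and point processes. \emph{Adv. Appl. Probab.}, 12:727--745, 1980.

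\bibitem{HS} C.~Hardouin and M.~F. Singer. Differential Galois theory of linear difference equations. \emph{Math. Ann.}, 342:333--377, 2008.

\bibitem{Huang} D.~Huang. On a modified version of the Lindley recursion. \emph{Queueing Syst.}, 105:271--289, 2023.

\bibitem{Ishizaki} K.~Ishizaki. Hypertranscendency of meromorphic solutions of a linear functional equation. \emph{Aequationes Math.}, 56:271--283, 1998.

\bibitem{KR} C.~Krattenthaler and T.~Rivoal. Arithmetic properties of the Taylor coefficients of differentially algebraic power series. arXiv:2502.09259, 2025.

\bibitem{Lech} C.~Lech. A note on recurring series. \emph{Ark. Mat.}, 2:417--421, 1953.

\bibitem{Mahler62} K.~Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.}, 37:341--344, 1962.

\bibitem{Mahler} K.~Mahler. \emph{Lectures on Transcendental Numbers}. Lecture Notes in Math. 546, Springer, 1976.

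\bibitem{Moriwaki} A.~Moriwaki. Arithmetic height functions over finitely generated fields. \emph{Invent. Math.}, 140:101--142, 2000.

\bibitem{Rubel} L.~A. Rubel. A survey of transcendentally transcendental functions. \emph{Amer. Math. Monthly}, 96:777--788, 1989.

\end{thebibliography}

\end{document}
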